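\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prp}{Proposition}

\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bK{\mathbf{K}}
\def\bQ{\mathbf{Q}}
\def\bW{\mathbf{W}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}
\def\bt{\mathbf{t}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bzero{\mathbf{0}}
\def\bbR{\mathbb{R}}

\begin{document}

\title{A Short Proof of Noise Folding in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
White noise added to a $p$-dimensional signal before $n$ compressive measurements are taken acts like measurement noise whose variance is $p/n$ times larger. Arias-Castro and Eldar made this precise by whitening the measurements and using power series to estimate the restricted isometry constants and the coherence of the resulting matrix. We show that these estimates can be avoided: adding a little independent noise makes the total noise white and leaves the matrix as it is. For the whitened matrix itself, a single identity gives their restricted isometry bound, with better constants and under a weaker hypothesis. Their coherence bound for that matrix is false as stated. We give a counterexample and prove the sharp replacement.

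\medskip
\noindent{\bf Keywords:} Compressed sensing, noise folding, whitening, restricted isometry property, coherence.
\end{abstract}

\section{Introduction}

In compressed sensing (CS), a deterministic sparse vector $\bx\in\bbR^p$ is to be estimated from
\begin{equation}\label{standard}
\by=\bA\bx+\bw,
\end{equation}
where $\bA$ is a known $n\times p$ matrix, typically with $n\ll p$, and $\bw$ is white noise. Error bounds for this model usually depend on $\bA$ through the restricted isometry property (RIP) \cite{CT} or through the coherence \cite{BEE}.

Noise that enters before the measurement is much more harmful than $\bw$, since all $p$ of its coordinates are mixed into the $n$ observations. This effect, called noise folding, was reported in \cite{TDB}, and computed for tight frames in \cite{CHJ}. Arias-Castro and Eldar \cite{AE} treated every $\bA$ for which $\bA\bA^T$ is close to $(p/n)\bI$. Their main result is that the model with signal noise reduces to \eqref{standard}, with a larger noise variance and a matrix whose RIP constants and coherence are close to those of $\bA$. They multiply the system by the inverse square root of the noise covariance, and control the new matrix with two power series. The RIP part was later extended to low-rank recovery \cite{HWZWW}. The shortest earlier route to that part known to us diagonalizes the multiplier, as in Ying and Zou \cite[Eq.~(2.6)]{YZ}; see also Davenport et al.\ \cite[Lem.~4.1]{DLTB}. All these arguments transform the matrix and must then measure the change.

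Here we change the noise instead. The reduction to \eqref{standard} then amounts to adding two covariance matrices, and both bounds of \cite{AE} hold because the new matrix is a scalar multiple of $\bA$ (Proposition~\ref{prp:fold}). The device of completing a covariance with independent noise is classical. It appears in the comparison of Gaussian experiments \cite{HT} and in lattice sampling \cite{Peikert}, though we have not seen it applied to noise folding.

We then settle the two propositions of \cite{AE} for the whitened matrix used there. The RIP bound follows from one identity (Proposition~\ref{prp:RIP}). The coherence bound cannot be proved as stated, because it is false. Proposition~\ref{prp:coh} gives the correct bound, and Proposition~\ref{prp:ex} shows that it is attained. Throughout, the statements attributed to \cite{AE} are those of the arXiv version of April 2011; we have not compared them with the journal version.

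\section{Noise Folding}

\subsection{Problem Formulation}

The model with signal noise is
\begin{equation}\label{model}
\by=\bA(\bx+\bz)+\bw,
\end{equation}
where $\bz$ and $\bw$ are independent and centered, with covariances $\sigma_0^2\bI$ and $\sigma^2\bI$, not both zero. Writing $\|\cdot\|_2$ for the operator norm, put
\[
\gamma:=\sigma^2+\frac pn\,\sigma_0^2,
\qquad
\eta:=\Big\|\bI-\frac np\,\bA\bA^T\Big\|_2 .
\]
For the usual random matrices, such as those with i.i.d.\ $N(0,1/n)$ entries, $\eta=O(\sqrt{n/p})$ with high probability \cite{Vershynin}. Our proofs do not use this fact.

The matrix $\bA$ has the RIP of order $s$ with constants $0<\alpha_s\le\beta_s$ if
\[
\alpha_s\|\bh\|^2\le\|\bA\bh\|^2\le\beta_s\|\bh\|^2
\]
whenever $\bh\in\bbR^p$ has at most $s$ nonzero entries. If its columns $\bA_i$ are nonzero, its coherence is
\[
\mu(\bA):=\max_{i\ne j}\frac{|\bA_i^T\bA_j|}{\|\bA_i\|\,\|\bA_j\|}.
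\]
The result of \cite{AE} is that \eqref{model} can be brought to the form
\begin{equation}\label{target}
\tilde\by=\bB\bx+\bu,\qquad \operatorname{Cov}(\bu)=\gamma\bI,
\end{equation}
with the following two properties (Propositions 1 and 2 there).
\begin{itemize}
\item[(R)] If $\eta<1/2$ and $\bA$ has RIP constants $\alpha_s,\beta_s$, then $\bB$ has RIP constants $(1-\eta_1)\alpha_s$ and $(1+\eta_1)\beta_s$, where $\eta_1:=\eta/(1-\eta)$.
\item[(C)] If $\eta<3/4$, then $\mu(\bB)\le(2\sqrt{1-\eta}-1)^{-2}\,\mu(\bA)$.
\end{itemize}

\subsection{Equivalent Formulation by Adding Noise}

We have $\by=\bA\bx+\bv$, where $\bv:=\bw+\bA\bz$ has covariance $\bQ:=\sigma^2\bI+\sigma_0^2\bA\bA^T$. Let $\bQ_1:=\bQ/\gamma$. Since $\bQ-\gamma\bI=\sigma_0^2(\bA\bA^T-(p/n)\bI)$,
\begin{equation}\label{delta}
\delta:=\|\bQ_1-\bI\|_2=\frac{(p/n)\sigma_0^2}{\gamma}\,\eta\le\eta .
\end{equation}
By the Cauchy--Schwarz inequality,
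\begin{equation}\label{key}
(1-\delta)\|\bt\|^2\le\bt^T\bQ_1\bt\le(1+\delta)\|\bt\|^2,\qquad \bt\in\bbR^n .
\end{equation}

\begin{prp}\label{prp:fold}
Adding independent noise to $\by$ and rescaling brings \eqref{model} to the form \eqref{target} with $\bB=\bA/\sqrt{1+\delta}$. This matrix has coherence $\mu(\bA)$, and its RIP constants are those of $\bA$ divided by $1+\delta$. In particular, it satisfies {\rm(R)} and {\rm(C)}.
\end{prp}

\begin{proof}
By \eqref{key}, the matrix $(1+\delta)\gamma\bI-\bQ$ is positive semidefinite. Draw a centered Gaussian vector $\be$ with this covariance, independently of $\bv$. Then $\bv+\be$ has covariance $(1+\delta)\gamma\bI$, so $\tilde\by:=(\by+\be)/\sqrt{1+\delta}$ has the required form. The assertions about $\bB$ follow by scaling, because $1-\eta_1\le1-\delta\le1/(1+\delta)\le1$ and the factor in (C) is at least $1$.
\end{proof}

This reduction is randomized, so it may lose information. When $\bw$ and $\bz$ are Gaussian and $\eta<1$, the other half of \eqref{key} bounds the loss. Start from \eqref{standard} with Gaussian noise of variance $(1-\delta)\gamma$, and add independent Gaussian noise of covariance $\bQ-(1-\delta)\gamma\bI$. The result has exactly the law of \eqref{model}, for every $\bx$. Thus \eqref{model} is at least as informative as the standard model with the same matrix and variance $(1+\delta)\gamma$, and at most as informative as the one with variance $(1-\delta)\gamma$. In this sense no recovery method can avoid noise folding.

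\section{RIP and Coherence after Whitening}

We now assume $\eta<1$, so that $\bQ_1$ is positive definite by \eqref{key}, and turn to the invertible reduction of \cite{AE}. It reaches \eqref{target} by taking
\begin{equation}\label{white}
\tilde\by:=\bQ_1^{-1/2}\by,\qquad \bB:=\bQ_1^{-1/2}\bA,\qquad \bu:=\bQ_1^{-1/2}\bv .
\end{equation}
For the rest of the paper, $\bB$ denotes this matrix. The choice of whitening does not matter: any square matrix $\bW$ with $\bW\bQ\bW^T=\gamma\bI$ satisfies $\bW^T\bW=\bQ_1^{-1}$, so $\bW\bA$ and $\bB$ have the same Gram matrix.

\subsection{Restricted Isometry Analysis}

If we express $\bA$ in terms of $\bB$, there is no inverse to expand or diagonalize.

\begin{prp}\label{prp:RIP}
Suppose that $\eta<1$. Then, for every $\bh\in\bbR^p$,
\begin{equation}\label{norms}
(1-\delta)\|\bB\bh\|^2\le\|\bA\bh\|^2\le(1+\delta)\|\bB\bh\|^2 .
\end{equation}
Hence, if $\bA$ has RIP constants $\alpha_s,\beta_s$, then $\bB$ has RIP constants $\alpha_s/(1+\delta)$ and $\beta_s/(1-\delta)$.
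\end{prp}

This contains (R), since $1/(1+\delta)\ge1-\eta_1$ and $1/(1-\delta)\le1/(1-\eta)=1+\eta_1$. The improved constants can also be obtained from the diagonalization in \cite{YZ}.

\begin{proof}
Since $\bA=\bQ_1^{1/2}\bB$, we have $\|\bA\bh\|^2=(\bB\bh)^T\bQ_1(\bB\bh)$. So \eqref{norms} is \eqref{key} with $\bt=\bB\bh$.
\end{proof}

\subsection{Coherence Analysis}

The proof of (C) in \cite{AE} bounds $|\bA_i^T(\bQ_1^{-1}-\bI)\bA_j|$ by $\eta_1|\bA_i^T\bA_j|$. The operator norm gives only $\eta_1\|\bA_i\|\,\|\bA_j\|$, which is much larger for nearly orthogonal columns. The correct error term is additive.

\begin{prp}\label{prp:coh}
Suppose that $\eta<1$, and let $\mu:=\mu(\bA)$. Then
\begin{equation}\label{coh}
\mu(\bB)\le\frac{\mu+\delta}{1+\mu\delta}.
\end{equation}
In particular, $\mu(\bB)\le\mu(\bA)+\eta$.
\end{prp}

For each pair of columns, this is the generalized Wielandt inequality of Bauer and Householder \cite{BH}, in the form given by Lin and Sinnamon \cite[Eq.~(2.12)]{LS}. We derive it from \eqref{norms}, using the sum and difference of two normalized columns. These are the vectors that describe the case of equality in \cite{LS}.

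\begin{proof}
Fix $i\ne j$. Choose multiples $\bg,\bh$ of the $i$th and $j$th coordinate vectors so that $\bB\bg$ and $\bB\bh$ are unit vectors with inner product $c\ge0$. We need to bound $c$. The definition of $\mu$ gives $2(\bA\bg)^T\bA\bh\le\mu(\|\bA\bg\|^2+\|\bA\bh\|^2)$, or equivalently
\[
(1-\mu)\|\bA(\bg+\bh)\|^2\le(1+\mu)\|\bA(\bg-\bh)\|^2 .
\]
Apply \eqref{norms} to both sides. Since $\|\bB(\bg\pm\bh)\|^2=2(1\pm c)$, we get
\[
(1-\mu)(1-\delta)(1+c)\le(1+\mu)(1+\delta)(1-c),
\]
which simplifies to $c\,(1+\mu\delta)\le\mu+\delta$.
\end{proof}

It remains to show that \eqref{coh} is sharp and that (C) fails. None of the proofs above depends on the following construction.

\begin{prp}\label{prp:ex}
Let $0<\mu<1$, and let $k>\ell\ge0$ be integers with $k-\ell\ge2\mu$. There is a matrix $\bA$ with unit-norm columns such that
\[
\mu(\bA)=\mu,\qquad \frac pn=\frac{k+\ell+2}{2},\qquad \eta=\frac{k-\ell-2\mu}{k+\ell+2},
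\]
and equality holds in \eqref{coh} for all $\sigma$ and $\sigma_0$.
\end{prp}

For each $\mu$, these values of $\eta$ are dense in $[0,1]$.

\begin{proof}
Let $q\ge\mu^{-2}$ be a power of $2$, and let $\bH$ be a $q\times q$ orthogonal matrix with entries $\pm q^{-1/2}$ (a normalized Hadamard matrix). With $m:=q^k$, define the $m\times m$ orthogonal matrices
\[
\bK_j:=\bI_{q^{j-1}}\otimes\bH\otimes\bI_{q^{k-j}},\qquad 1\le j\le k .
\]
The nonzero entries of $\bK_j$ are $\pm q^{-1/2}$, and those of $\bK_i^T\bK_j$ for $i\ne j$ are $\pm q^{-1}$. Put $a:=\sqrt{(1-\mu)/2}$, $b:=\sqrt{(1+\mu)/2}$ and
\[
\bA:=\begin{bmatrix}
a\bI&-a\bI&\bK_1\ \cdots\ \bK_k&\bzero\\
b\bI&b\bI&\bzero&\bK_1\ \cdots\ \bK_\ell
\end{bmatrix},
\]
where the blocks $\bK_j$ stand side by side, so that $n=2m$ and $p=(k+\ell+2)m$.

The columns have unit norm. For $i\le m$, columns $i$ and $m+i$ have inner product $b^2-a^2=\mu$. Every other inner product of distinct columns is at most $q^{-1/2}\le\mu$ in absolute value. Hence $\mu(\bA)=\mu$. Next,
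\[
\bA\bA^T=\operatorname{diag}\big((k+1-\mu)\bI,\ (\ell+1+\mu)\bI\big).
\]
The two eigenvalues have mean $p/n$. This gives the stated value of $\eta$, and also
\[
\bQ_1=\operatorname{diag}\big((1+\delta)\bI,\ (1-\delta)\bI\big).
\]
Columns $1$ and $m+1$ of $\bB$ are therefore supported on coordinates $1$ and $m+1$, where they equal $(\pm a/\sqrt{1+\delta},\ b/\sqrt{1-\delta})$. The cosine of the angle between them is
\[
\frac{b^2(1+\delta)-a^2(1-\delta)}{b^2(1+\delta)+a^2(1-\delta)}=\frac{\mu+\delta}{1+\mu\delta}.\qedhere
\]
\end{proof}

For a counterexample to (C), take $k=1$, $\ell=0$, $\mu=1/8$, $q=64$ and $\sigma=\sigma_0$. Then $\bA$ is $128\times192$, with $\eta=1/4$ and $\delta=3/20$, and
\[
\mu(\bB)=\frac{44}{163}>\frac14>\frac{2+\sqrt3}{16}=(2\sqrt{1-\eta}-1)^{-2}\mu(\bA).
\]
The failure persists when $n\ll p$. With $\sigma=\sigma_0$, $\ell=k-1$, $\mu=k^{-2}$ and $k\to\infty$, we have $n/p\to0$ and $\delta\sim\eta\sim1/(2k)$, while $\mu(\bB)/\mu(\bA)\sim k/2\to\infty$.

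\section{Conclusion}

Noise folding follows from the fact that the covariance of the total noise lies between $(1-\eta)\gamma\bI$ and $(1+\eta)\gamma\bI$, where $\gamma=\sigma^2+(p/n)\sigma_0^2$. Independent noise can therefore make it white, at the cost of a factor at most $1+\eta$ in the variance. With Gaussian noise, every recovery guarantee for the standard model then carries over with the same matrix, whether it is phrased through the RIP, the coherence or any other condition. Whitening also preserves the RIP constants up to a factor $1+O(\eta)$, but it can raise the coherence by nearly $\eta$, however small the coherence was to begin with.

\end{document}
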